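# How Many Regressions Does a Random Subspace Forecast Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random subspace forecasts average regressions on $k$ out of $p$ predictors, or on $k$ random linear combinations of them. Boot and Nibbering show that $O(p\log p/k)$ independent draws come close to the infinite average. We study how far this number can be lowered, for $k\le p/2$, local-to-zero coefficients, and mean squared forecast error averaged over the draws. A relative error $\epsilon$ can require of order $p/(k\epsilon)$ independent draws. If the draws are blocks of random partitions or of random orthogonal matrices, $O(p/k+(1+s)/\epsilon)$ regressions suffice for every covariance matrix, where $s$ measures signal strength. For subsets, no data-independent choice of subsets and combination weights improves this order in the worst case, provided that $k$ exceeds a multiple of $\log p$ and that the signal and $1/\epsilon$ are polynomial in $p$. For the variance of subset forecasts, we also find the optimal rate up to exponentially many regressions, and show that partitions attain the optimal constant when $k$ and the number of regressions are small relative to $p$.

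*Keywords:* complete subset regression, forecast combination, minimax lower bound, random projection
*JEL codes:* C15, C38, C53, C55

## 1 Introduction

Averaging many small regressions is an effective way to forecast with a large set of weak predictors. Complete subset regression averages over all subsets of $k$ out of $p$ predictors (Elliott et al., 2013, 2015). Random projection regression averages over $k$ randomly weighted combinations of the predictors. Neither average can usually be computed, so a forecaster estimates $N$ regressions and hopes that little is lost.

Boot and Nibbering (2017, Theorem 2) support this practice. They show that $N=O(p\log p/k)$ independent draws bring the asymptotic mean squared forecast error (MSFE) within a factor $1+\epsilon$ of its infinite-draw value. Their proof uses a matrix Chernoff bound, and the implied constant depends on $\epsilon$ and on the condition number of the predictors. They emphasize that the draws do not depend on the data. We keep this requirement and ask what the best such draws can achieve. Throughout, $k\le p/2$ and the MSFE is averaged over the draws.

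Independent draws can be wasteful: with uncorrelated predictors and no signal, they need $N=(p/k-1)/\epsilon$. In that example the remedy is to split the predictors into $p/k$ groups and run one regression per group. Under correlation, however, the contribution of a predictor depends on which others enter with it, and a single partition sees very few of these combinations.

We show that the remedy nevertheless works for every covariance matrix. The part of the regression projection that is nonlinear in the inclusion indicators has variance at most of the order of the variance of the complete subset forecast itself. Partitions remove the linear part. As a result, $O(p/k+(1+s)/\epsilon)$ regressions suffice, where $s$ measures signal strength. The term $s$ can be dropped when the signal is diffuse or the condition number is at most $p/(2k)$. The same holds for random projections cut from random orthogonal matrices.

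For subsets we prove matching worst-case lower bounds. They cover every data-independent choice of subsets with real weights that sum to one, and hence block designs, quasi-Monte Carlo rules and control variates. If $k$ exceeds a multiple of $\log p$, and the signal and $1/\epsilon$ are polynomial in $p$, the optimal number of regressions has order exactly $p/k+(1+s)/\epsilon$. For random projections, we prove only that the term $p/k$ is necessary.

The closest earlier work mostly concerns independent draws. Thanei et al. (2017) and Slawski (2018) express the risk of averaged random projections through the expected projection matrix. LeJeune et al. (2020) and Patil and LeJeune (2024) derive the risk of finite ensembles when the dimension grows with the sample size. Ruben and Pehlevan (2023) give asymptotic formulas for prescribed subsets, and work out disjoint subsets for equicorrelated predictors. These papers neither compare partitions with the complete average uniformly over covariance matrices, nor give lower bounds over all designs.

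Balancing itself is an old idea, used for incomplete U-statistics (Blom, 1976), the bootstrap (Davison et al., 1986) and orthogonal random features (Yu et al., 2016). What is new here is the bound on what remains after balancing. Our lower bounds combine two new families of covariance matrices with the squared-kernel method for quadrature of Vybíral (2020) and Hinrichs et al. (2022).

Section 2 defines the forecasts, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methods

We work in the setting of Boot and Nibbering (2017),
$$y_{t+1}=x_t'\beta+\varepsilon_{t+1},\qquad \beta=\beta_0/\sqrt T,$$
where $x_t$ is a stationary $p\times1$ vector with $\mathrm E[x_tx_t']=\Sigma\succ0$, and the error variance is normalized to one. As $T\to\infty$ with $p$ fixed, we assume that $X'X/T\to\Sigma$ in probability, that $X'\varepsilon/\sqrt T\to N(0,\Sigma)$ in distribution, and that $x_T$ is asymptotically independent of both. We write $q=k/p$ and assume $p\ge4$ and $q\le1/2$. For matrices, $\|\cdot\|$ is the Frobenius norm.

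### 2.1 Random subspace forecasts

For a $p\times k$ matrix $R$ of full rank, regress $y_{t+1}$ on $R'x_t$ and forecast with $x_T'R\hat\beta_R$. In random subset regression (RS), $R$ selects a uniformly drawn subset $S$ of $k$ predictors. In random projection regression (RP), $R$ has independent standard normal entries.

Take any square matrix $A$ with $A'A=\Sigma$ and put $\theta=A\beta_0$. Let $P_R$, or $P_S$ for a subset, be the orthogonal projection on the column space of $AR$. The least squares formula gives
$$\sqrt T AR\hat\beta_R\to P_R(\theta+\xi),\qquad \xi\sim N(0,I),$$
jointly over $R$. Combine forecasts with weights $w_i$ that sum to one, and write $H=\sum_iw_iP_{R_i}$. The asymptotic MSFE, defined as the second moment of the limit law of $\sqrt T(x_T'\beta-\hat y_{T+1})$, is then
$$\rho(H)=\operatorname{tr}H^2+\|(I-H)\theta\|^2. \tag{1}$$
Regressors that are included in every model add their number to (1), with $\Sigma$ the covariance after partialling them out. We omit this constant.

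The infinite average corresponds to $M=\mathrm E[P_R]$. We denote its MSFE and its variance by
$$\rho=\rho(M),\qquad V=\operatorname{tr}M^2 .$$
Since $0\preceq M\preceq I$ and $\operatorname{tr}M=k$, we have $kq\le V\le k$.

### 2.2 Forecasts from a finite number of regressions

A *scheme* is a random collection of at most $N$ matrices $R_i$ and real weights $w_i$ with $\sum_iw_i=1$. It is independent of the data, and its law does not depend on $\Sigma$ or $\beta_0$. Its MSFE is $\rho_N=\mathrm E[\rho(H)]$. If $\mathrm E[H]=M$, then
$$\rho_N-\rho=\mathrm E\|H-M\|^2+\mathrm E\|(H-M)\theta\|^2. \tag{2}$$
Because $\mathrm E[(P_R-M)^2]=M(I-M)$, independent draws with equal weights give
$$\rho_N-\rho=\frac1N\left[k-V+\theta'M(I-M)\theta\right]. \tag{3}$$

### 2.3 Partitioned schemes

Let $m=\lfloor p/k\rfloor$. For RS, a *round* permutes the predictors at random and cuts the first $mk$ of them into $m$ blocks of size $k$. For RP, it cuts the first $mk$ columns of a uniformly distributed orthogonal matrix in the same way.

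The *partitioned scheme* gives equal weight to $N$ blocks. If $N\le m$, these come from a single round. If $N$ is a multiple of $m$, they come from $N/m$ independent rounds. The span of each block has the same law as in Section 2.1, so $\mathrm E[H]=M$.

## 3 Theoretical results

### 3.1 MSFE bounds for partitioned schemes

Write $\Pi=R(R'R)^{-1}R'$. For RS this is the diagonal matrix of inclusion indicators. The following lemma says that $P_R$ is close to an affine function of $\Pi$.

**Lemma 1** *Let $P^{nl}$ be the residual from the population regression of the entries of $P_R$ on a constant and the entries of $\Pi$. For every $\Sigma\succ0$,*
$$\mathrm E\|P^{nl}\|^2\le\frac p{p-2}(V-kq)\ \text{ for RS},\qquad \mathrm E\|P^{nl}\|^2\le\Big(1+\frac1k\Big)V\ \text{ for RP}.$$

See Appendix A.2 for the proof. The total variance of $P_R$ is $k-V$, which can exceed $V$ by a factor $p/k-1$. Partitioning replaces the former by the latter in (3).

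**Theorem 1** *Let $\eta=p/(p-k-1)\le4$ for RS and $\eta=5$ for RP. If $N$ is a multiple of $m$, the partitioned scheme satisfies, for every $\Sigma\succ0$ and every $\beta_0$,*
$$\rho_N-\rho\le\frac\eta N\left[V+\theta'M(I-M)\theta\right]. \tag{4}$$
*If $N\le m$, the same bound holds after adding $(p/(kN)-1)kq$ to the right-hand side.*

The proof is in Appendix A.3. To turn (4) into a relative bound, define for a signal bound $B\ge0$
$$s=\sqrt{\frac{B}{1+k^2/p}} .$$

**Corollary 1** *Let $N$ be a multiple of $m$. The partitioned scheme satisfies:*

*(a) $\rho_N/\rho\le1+\eta(1+s)/N$ whenever $\beta_0'\Sigma\beta_0\le B$.*

*(b) $\rho_N/\rho\le1+\eta/N$ for every $\beta_0$, if the condition number of $\Sigma$ is at most $p/(2k)$.*

*(c) $\rho_N/\rho\le1+\eta/N$ for every $\Sigma$, if both MSFEs are averaged over a prior with $\mathrm E[\beta_0\beta_0']=b\Sigma^{-1}$, for any $b\ge0$.*

Appendix A.4 gives the proof. In cases (b) and (c), one random partition already reproduces the MSFE of complete subset regression up to a factor $1+O(k/p)$.

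These bounds average over the draws. For given $\Sigma$ and $\beta_0$, the triangle inequality, (2) and Markov's inequality convert a bound $\rho_N/\rho\le1+\epsilon$ into $\rho(H)\le(1+\sqrt{\epsilon/\delta})^2\rho$ with probability at least $1-\delta$.

### 3.2 Lower bounds for arbitrary schemes

We now consider subsets. The smallest relative excess MSFE that $N$ regressions can guarantee is
$$e_N(B)=\inf_{\text{subset schemes}}\ \sup_{\Sigma\succ0,\ \beta_0'\Sigma\beta_0\le B}\left(\frac{\rho_N}{\rho}-1\right).$$
Rescaling a predictor leaves $P_S$ unchanged, so the supremum may be restricted to correlation matrices. Let $\nu$ be the smallest positive integer with $\binom p\nu\ge N$. It equals one for $N\le p$, and stays bounded when $N$ is polynomial in $p$.

#### 3.2.1 The variance of the forecast

Setting $B=0$ isolates the variance term in (1).

**Theorem 2** *If $64\nu\le k\le p/2$, then*
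$$\max\left\{\frac p{kN}-1,\ \frac1{1920\,\nu N}\right\}\le e_N(0)\le\left(\frac p{kN}-1\right)_++\frac{96}{\nu N}.$$
*The lower bound $p/(kN)-1$ holds for all $k$ and $N$, and also for schemes that use arbitrary $p\times k$ matrices.*

The proof, in Appendix A.6, does not optimize constants. The theorem gives the order of $e_N(0)$ for all $N\le\binom p{\lfloor k/64\rfloor}$. When $k$ divides $p$, the relative excess falls from order one at $N\approx p/(2k)$ to order $k/p$ at $N=p/k$. After that, the most elaborate design gains only the slowly growing factor $\nu$ over repeated partitions.

For moderate $N$, even the constant in Theorem 1 is optimal.

**Theorem 3** *There is an absolute constant $C$ such that, for $q\le1/64$ and all $N$,*
$$e_N(0)\ge(1-C\sqrt q)\left(\frac1N-\frac1{p-1}\right)_+ .$$
*Hence, if $k/p\to0$, $N/p\to0$ and $N$ is a multiple of $m$, then $Ne_N(0)\to1$, and the partitioned scheme attains this limit.*

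This is shown in Appendix A.7.

#### 3.2.2 The effect of the signal

The factor $s$ in Corollary 1(a) is also unavoidable. It arises when the signal loads on a small group of nearly identical predictors, which most subsets hit and a few miss.

**Theorem 4** *Suppose that $64\nu\le k\le p/2$ and $s\le\exp(\min\{k,\sqrt p\}/8)$. There is a constant $c_\nu>0$, depending only on $\nu$, such that*
$$\max\left\{\frac p{kN}-1,\ c_\nu\frac{1+s}N\right\}\le e_N(B)\le\left(\frac p{kN}-1\right)_++\frac{8(1+s)}N .$$

**Corollary 2** *Fix an integer $a\ge1$ and let $p$ be sufficiently large. Suppose that $4a\log p\le k\le p/2$, $B\le p^a$ and $p^{-a}\le\epsilon\le1$. Up to constants depending only on $a$, the smallest $N$ with $e_N(B)\le\epsilon$ is*
$$\frac pk+\frac{1+s}\epsilon .$$

Both statements are proved in Appendix A.8.

### 3.3 Comparison with independent draws

By (3), the worst-case relative excess of independent draws at $\beta_0=0$ is exactly $(p/k-1)/N$. For $p=100$ and $k=10$, this is 90% with ten regressions and 9% with a hundred. Theorem 1 bounds the corresponding figures for random partitions by 11.3% and 1.13%, whatever the correlations.

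The difference also matters when $k$ is optimally tuned. Take $\Sigma=I$ and $\|\theta\|^2=k/(1-q)$, for which $k$ minimizes $\rho$. The infinite average improves on the forecast that ignores all predictors by $kq/(1-q)$. Independent draws add $k/N$, and so forfeit the entire improvement until $N>p/k-1$. One partition retains all of it when $k$ divides $p$.

Corollary 2 also shows when independent draws cannot be improved. The value $B=p$ is the break-even signal strength in equation (21) of Boot and Nibbering (2017). There $s$ has order $\min\{\sqrt p,p/k\}$. By (3) and inequality (9) below, independent draws need $O((p/k+s)/\epsilon)$ regressions. Within the range of Corollary 2, they are therefore worst-case optimal in order when $k\ge\sqrt p$. For smaller $k$ and small $\epsilon$, they lose a factor of order $\sqrt p/k$.

## 4 Conclusion

The cost of covering all predictors and the cost of precision multiply under independent draws, but only add under partitions. This holds for random subsets and random projections with any covariance matrix. For subsets, in the range of Corollary 2, no data-independent scheme does better in order.

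The examples behind the precision term are limits of nearly singular correlation matrices, so better rates may be possible under restrictions on $\Sigma$. We have not proved a matching precision term for random projections, nor found the joint dependence on $s$ and $\nu$ when both are unbounded.

## References

Barthe, F., Cordero-Erausquin, D., Ledoux, M., and Maurey, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices*, 2011(10):2177–2216.

Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika*, 63(3):573–580.

Boot, T. and Nibbering, D. (2017). Forecasting using random subspace methods. Tinbergen Institute Discussion Paper 2016-073/III, revised August 2017. A later version appeared in *Journal of Econometrics*, 209(2):391–406, 2019.

Carlen, E. A., Lieb, E. H., and Loss, M. (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *Journal of Geometric Analysis*, 14(3):487–520.

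Davison, A. C., Hinkley, D. V., and Schechtman, E. (1986). Efficient bootstrap simulation. *Biometrika*, 73(3):555–566.

Elliott, G., Gargano, A., and Timmermann, A. (2013). Complete subset regressions. *Journal of Econometrics*, 177(2):357–373.

Elliott, G., Gargano, A., and Timmermann, A. (2015). Complete subset regressions with large-dimensional sets of predictors. *Journal of Economic Dynamics and Control*, 54:86–110.

Godsil, C. and Meagher, K. (2016). *Erdős–Ko–Rado Theorems: Algebraic Approaches*. Cambridge University Press.

Hinrichs, A., Krieg, D., Novak, E., and Vybíral, J. (2022). Lower bounds for integration and recovery in $L_2$. *Journal of Complexity*, 72:101662.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

LeJeune, D., Javadi, H., and Baraniuk, R. G. (2020). The implicit regularization of ordinary least squares ensembles. *Proceedings of AISTATS*.

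O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Patil, P. and LeJeune, D. (2024). Asymptotically free sketched ridge ensembles: Risks, cross-validation, and tuning. *Proceedings of ICLR*.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *Journal of Applied Probability*, 56(4):1168–1186.

Ruben, B. S. and Pehlevan, C. (2023). Learning curves for noisy heterogeneous feature-subsampled ridge ensembles. *Advances in Neural Information Processing Systems*, 36.

Slawski, M. (2018). On principal components regression, random projections, and column subsampling. *Electronic Journal of Statistics*, 12(2):3673–3712.

Thanei, G.-A., Heinze, C., and Meinshausen, N. (2017). Random projections for large-scale regression. In *Big and Complex Data Analysis*, pages 51–68. Springer.

Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368:107140.

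Yu, F. X., Suresh, A. T., Choromanski, K., Holtmann-Rice, D., and Kumar, S. (2016). Orthogonal random features. *Advances in Neural Information Processing Systems*, 29.

## A Proofs

### A.1 Functions of a random subset

Under the uniform distribution, functions of a $k$-subset split into orthogonal *levels* $d=0,\dots,k$. Levels $0$ to $d$ span the polynomials of degree at most $d$ in the inclusion indicators. We use three standard facts about the Johnson scheme, valid for $k\le p/2$ (Godsil and Meagher, 2016, Chapter 6).

**F1** Level $d$ has dimension $n_d=\binom pd-\binom p{d-1}$. An operator whose kernel depends only on $|S\setminus\tilde S|$ acts as a scalar on each level.

**F2** Let $Lf(S)=\sum_{\tilde S}(f(S)-f(\tilde S))$, summed over the $k(p-k)$ subsets with $|S\setminus\tilde S|=1$. On level $d$, $L$ has eigenvalue $\mu_d=d(p+1-d)$.

**F3** Averaging $f(\tilde S)$ over all $\tilde S$ disjoint from $S$ has eigenvalue $\kappa_d=(-1)^d\prod_{j=0}^{d-1}\frac{k-j}{p-k-j}$ on level $d$.

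We also need that
$$\binom p{4\ell}\ge p^2\binom p\ell\qquad\text{for } p\ge125,\ 1\le\ell\le p/20. \tag{5}$$
Indeed, the ratio of the binomials is $\prod_{j=\ell}^{4\ell-1}\frac{p-j}{j+1}\ge(p/(5\ell))^{3\ell}$. This is increasing in $\ell$ on the stated range, and hence at least $(p/5)^3\ge p^2$.

### A.2 Proof of Lemma 1

**Random subsets** We compare the Dirichlet form with the variance, as is common for Boolean functions (O'Donnell, 2014). Let $W_d$ be the expected squared norm of the level $d$ component of $S\mapsto P_S$. Then $\sum_{d\ge1}W_d=k-V$.

If $|S\setminus\tilde S|=1$, the two column spaces share a subspace of dimension $k-1$, so $\|P_S-P_{\tilde S}\|^2\le2$. By F2,
$$\sum_{d\ge1}\mu_dW_d=\frac12\mathrm E\sum_{|S\setminus\tilde S|=1}\|P_S-P_{\tilde S}\|^2\le k(p-k).$$
Subtract $p\sum_{d\ge1}W_d=p(k-V)$ and use $\mu_d-p=(d-1)(p-d)$. This gives
$$\sum_{d\ge2}(d-1)(p-d)W_d\le p(V-kq). \tag{6}$$
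The coefficients increase in $d$ for $d\le p/2$, starting from $p-2$. Since $\mathrm E\|P^{nl}\|^2=\sum_{d\ge2}W_d$, the claim follows.

**Random projections** Write $P=P_R$. For a $p\times p$ matrix $G$, let $D(G)$ be the derivative of $\mathrm E[P_{e^{\tau G}R}]$ at $\tau=0$. We compute it in two ways. Differentiating the Gaussian density gives
$$D(G)=\mathrm E\left[P\,(\operatorname{tr}R'GR-k\operatorname{tr}G)\right], \tag{7}$$
so that $D(G)=D(G')$. Differentiating the projection, whose derivative is bounded, gives
$$D(G)=\mathrm E\left[(I-P)FP+PF'(I-P)\right],\qquad F=AGA^{-1}. \tag{8}$$

Let $G$ run through an orthonormal basis of the symmetric matrices. The variables $(\operatorname{tr}R'GR-k\operatorname{tr}G)/\sqrt{2k}$ are then orthonormal with mean zero. By (7), the projection of $P$ on their span has expected squared norm $\Omega/(2k)$, where
$$\Omega=\sum_G\|D(G)\|^2=\sum_{a,b}\|D(e_ae_b')\|^2=\sum_{a,b}\operatorname{tr}\left[D(e_ae_b')D(e_be_a')\right].$$
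Here we used that $D$ vanishes on antisymmetric matrices and takes symmetric values.

The commutation matrix $\sum_{a,b}e_ae_b'\otimes e_be_a'$ commutes with $A\otimes A$. When we insert (8) in the last sum, we may therefore replace $AGA^{-1}$ by $G$ in both factors. Let $\tilde P$ be an independent copy of $P$, and put $U=I-P$, $\tilde U=I-\tilde P$ and $Z=\operatorname{tr}P\tilde P$. Then
$$\begin{aligned}\Omega&=\mathrm E\sum_{a,b}\operatorname{tr}\left[(Ue_ae_b'P+Pe_be_a'U)(\tilde Ue_be_a'\tilde P+\tilde Pe_ae_b'\tilde U)\right]\\&=2\,\mathrm E\left[\operatorname{tr}(P\tilde U)\operatorname{tr}(\tilde PU)+\operatorname{tr}(P\tilde PU\tilde U)\right]\\&=2\,\mathrm E\left[(k-Z)^2-Z+\|P\tilde PP\|^2\right].\end{aligned}$$
Since $\mathrm E[Z]=V$, we have $\Omega\ge2[(k-V)^2-V]$. Hence there is an affine map $\Lambda$ with
$$\mathrm E\|P-\Lambda(RR')\|^2\le k-V-\frac{(k-V)^2-V}k\le\Big(1+\frac1k\Big)V.$$
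Finally, $P$ is a function of $\Pi$, and rotation invariance gives $\mathrm E[RR'\mid\Pi]=p\Pi$. By Jensen's inequality, the same bound holds for $\mathrm E\|P-\Lambda(p\Pi)\|^2$. ■

### A.3 Proof of Theorem 1

First take $N\le m$ blocks from one round. For both methods and $i\ne j$,
$$\mathrm E[\Pi_j-qI\mid\Pi_i]=-\frac k{p-k}(\Pi_i-qI).$$
This has two consequences. The linear part of $P_{R_j}-M$ is uncorrelated with the nonlinear part of $P_{R_i}$. Moreover, averaging over the blocks multiplies the variance of the linear part by
$$v_1=\frac1N\Big(1-\frac{(N-1)k}{p-k}\Big)=\frac{p-Nk}{N(p-k)}\le\frac1N .$$
That variance is at most $k-V\le k(1-q)$. The linear part thus contributes at most $(p/(kN)-1)kq$ to $\mathrm E\|H-M\|^2$.

**Random subsets** By F3, averaging multiplies the variance on level $d$ by $v_d=(1+(N-1)\kappa_d)/N$, and different levels remain uncorrelated. For $d\ge2$ we have $\kappa_d\le\kappa_2$. Since $N-1\le(p-k)/k$,
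$$v_d\le\frac1N\Big(1+\frac{k-1}{p-k-1}\Big)=\frac{p-2}p\cdot\frac\eta N .$$
By Lemma 1, the nonlinear part contributes at most $\eta(V-kq)/N$. Applying $v_d\le\eta/N$ on all levels $d\ge1$ of $S\mapsto P_S\theta$ gives
$$\mathrm E\|(H-M)\theta\|^2\le\frac\eta N\theta'M(I-M)\theta .$$

**Random projections** Let $f_i$ be a square integrable, mean zero function of the span of block $i$. We claim that
$$\mathrm E\Big(\sum_if_i\Big)^2\le2\sum_i\mathrm Ef_i^2 .$$
This is a variance inequality of the type in Carlen et al. (2004) and Barthe et al. (2011). We include the short argument.

Changing the sign of a column changes no span, so we may work on the group $SO(p)$. Let $\partial_{ab}$ differentiate along the rotation of columns $a$ and $b$. The eigenspaces of the Laplacian $-\sum_{a<b}\partial_{ab}^2$ are orthogonal and consist of smooth functions, and the projections on them commute with right multiplication. It therefore suffices to treat $f_i$ that lie in a common eigenspace, with eigenvalue $\mu>0$.

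We have $\partial_{ab}f_i=0$ unless block $i$ contains $a$ or $b$, which happens for at most two $i$. The claim follows from
$$\mu\,\mathrm E\Big(\sum_if_i\Big)^2=\sum_{a<b}\mathrm E\Big(\sum_i\partial_{ab}f_i\Big)^2\le2\sum_i\sum_{a<b}\mathrm E(\partial_{ab}f_i)^2=2\mu\sum_i\mathrm Ef_i^2 .$$
Applied entrywise with Lemma 1, the claim shows that the nonlinear part contributes at most $4V/N$. Applied to $(P_R-M)\theta$, it gives $\mathrm E\|(H-M)\theta\|^2\le2\theta'M(I-M)\theta/N$.

**Completing the proof** By (2), the statement for $N\le m$ follows for both methods. For $N=m$ we have $p/(km)-1<1/m$, so the linear part contributes at most $kq/m$. Now $kq+\eta(V-kq)\le\eta V$ for RS, and $kq+4V\le5V$ for RP, which gives (4). Averaging independent rounds divides (2) by their number. ■

### A.4 Proof of Corollary 1

(a) Since $\lambda_{\max}(M)^2\le\min\{1,V\}$ and $kq\le V$, we have $\lambda_{\max}(M)^2(1+kq)\le2V$. Hence $\|M\theta\|^2\le2s^2V$, and
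$$\theta'M(I-M)\theta\le s\sqrt{2V}\,\|(I-M)\theta\|\le s\rho. \tag{9}$$
Insert this and $V\le\rho$ in (4).

(b) We have $P_R\preceq A\Pi A'/\lambda_{\min}(\Sigma)$ and $\mathrm E[\Pi]=qI$. Thus $M\preceq I/2$, so $M(I-M)\preceq(I-M)^2$ and the bracket in (4) is at most $\rho$.

(c) Here $\mathrm E[\theta\theta']=bI$. The prior average of (2) is $(1+b)\mathrm E\|H-M\|^2$, which is at most $(1+b)\eta V/N$ by (4) at $\theta=0$. The prior average of $\rho$ is $(1+b)V+b(p-2k)\ge(1+b)V$. ■

### A.5 Tools for the lower bounds

**Reduction** Given a subset scheme, relabel the predictors by an independent uniform permutation. This does not increase its worst-case relative excess, because $\rho$ and the signal constraint are invariant under relabeling. Conditionally on the original draws, the relabeled scheme has $\mathrm E[H]=M$. If its worst-case relative excess $e$ is finite, (2) gives
$$\mathrm E\|H-M\|^2+\mathrm E\|(H-M)\theta\|^2\le e\,\rho \tag{10}$$
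for all nonsingular $A$ and all $\|\theta\|^2\le B$. By Fatou's lemma, (10) persists in the limit along any sequence of matrices $A$ for which every $P_S$ converges.

We will average (10) over random limits of this kind, and bound the left-hand side separately for each realization of the scheme. From here on, the subsets $S_i$ and weights $w_i$ are therefore fixed.

**Discrepancy** Call a function $g$ on $\{0,\dots,k\}$ *positive* if $g(|S\setminus\tilde S|)=\langle\phi(S),\phi(\tilde S)\rangle$ for some vectors $\phi(S)$. Products of positive functions are positive. With $S$ and $\tilde S$ independent and uniform, define
$$\operatorname{disc}(g)=\sum_{i,j}w_iw_j\,g(|S_i\setminus S_j|)-\mathrm E\,g(|S\setminus\tilde S|).$$
This is linear in $g$. The weights sum to one, and the mean of $g(|S\setminus\tilde S|)$ over $\tilde S$ does not depend on $S$. So for positive $g$,
$$\operatorname{disc}(g)=\Big\|\sum_iw_i\phi(S_i)-\mathrm E\phi(S)\Big\|^2\ge0. \tag{11}$$

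The next lemma adapts the squared-kernel method of Vybíral (2020) and Hinrichs et al. (2022) to subsets.

**Lemma 2** *Let $g$ be positive with $g(0)=1$.*

*(i) $\operatorname{disc}(g^2)\ge1/N-\mathrm E\,g(|S\setminus\tilde S|)^2$.*

*(ii) If $64\nu\le k\le p/2$, $g(2)\le g(1)^2$ and $\lambda:=k(1-q)(1-g(1))\ge8\nu$, then $\operatorname{disc}(g^2)\ge1/(5N)$.*

Proof: Take $\phi$ real and put $G=\sum_iw_i\phi(S_i)\phi(S_i)'$ and $G_*=\mathrm E[\phi(S)\phi(S)']$. Both have trace one, and $G$ has rank at most $N$. Thus $\|G\|^2\ge1/N$, which is (i).

For (ii), note that $\operatorname{disc}(g^2)=\|G-G_*\|^2$ by (11). Let $Q$ project on the span of the $\phi(S_i)$, and let $\Gamma$ be the sum of the $N$ largest eigenvalues of $G_*$. Then
$$\sqrt N\,\|G-G_*\|\ge\operatorname{tr}Q(G-G_*)\ge1-\Gamma. \tag{12}$$
It remains to bound $\Gamma$. The nonzero eigenvalues of $G_*$ are those of the operator $f\mapsto\mathrm E_{\tilde S}[g(|S\setminus\tilde S|)f(\tilde S)]$. By F1, they have the form $a_d/n_d$ with multiplicity $n_d$, where $(a_d)$ is a probability vector.

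Taking the trace of this operator multiplied by $L^r$ gives $\sum_da_d\mu_d^r=(L^rg)(0)$. Here $L$ acts on functions of $j=|S\setminus\tilde S|$ by
$$Lg(j)=b_j\,(g(j)-g(j+1))+j^2\,(g(j)-g(j-1)),\qquad b_j=(k-j)(p-k-j).$$
Write $x=1-g(1)$. Then $Lg(0)=b_0x=p\lambda$. Since $g(1)-g(2)\ge g(1)x$, $g(1)\le1$ and $b_0-b_1=p-1$,
$$L^2g(0)=b_0\left[b_0x+x-b_1(g(1)-g(2))\right]\le b_0x\left[b_0+1-b_1g(1)\right]\le b_0x\,(b_0x+p).$$
Under the law $(a_d)$, the variable $\mu_d/p$ therefore has mean $\lambda$ and variance at most $\lambda$. As $\mu_d/p\le d$ and $\lambda\ge8\nu$, Chebyshev's inequality gives $\sum_{d<4\nu}a_d\le4/\lambda\le1/2$.

For $4\nu\le d\le k$, inequality (5) gives
$$n_d=\binom pd\frac{p-2d+1}{p-d+1}\ge\frac1p\binom p{4\nu}\ge pN .$$
Hence $\Gamma\le1/2+1/p$. Since $p\ge128$, (12) proves (ii). ■

### A.6 Proof of Theorem 2

**First lower bound** For any scheme, $H$ has trace $k$ and rank at most $Nk$, so $\operatorname{tr}H^2\ge k/N$. At $\Sigma=I$ and $\beta_0=0$ we have $\rho=kq$. This gives $\rho_N/\rho\ge p/(kN)$.

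**Second lower bound** Set $\theta=0$. Assign each predictor independently and uniformly to one of $J\ge2$ clusters, and put $\alpha=1/J$. Let $A$ be block diagonal over the clusters. In a cluster $C$, give predictor $i$ the column
$$\big(1,\ \tau z_i,\ \tau^2z_i^2,\ \dots,\ \tau^{|C|-1}z_i^{|C|-1}\big)',$$
with distinct numbers $z_i$. This Vandermonde block is nonsingular for $\tau>0$.

The top $j\times j$ submatrix of any $j$ of these columns is invertible. Multiplying the columns by its inverse gives the identity stacked on a matrix of order $\tau$. As $\tau\to0$, their span thus converges to that of the first $j$ coordinates. The block of $P_S$ converges to the diagonal matrix with entries $1\{|S\cap C|\ge j\}$, $j=1,\dots,|C|$.

In the limit, cluster $C$ contributes $\sum_{j\ge1}\Delta_j^2$ to $\|H-M\|^2$, where
$$\Delta_j=\sum_iw_i1\{|S_i\cap C|\ge j\}-\Pr(|S\cap C|\ge j).$$
Put $\phi_\omega(S)=e^{\mathrm i\omega|S\cap C|}$. Summation by parts gives
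$$\sum_iw_i\phi_\omega(S_i)-\mathrm E_S\phi_\omega(S)=(e^{\mathrm i\omega}-1)\sum_{j\ge1}\Delta_je^{\mathrm i\omega(j-1)} .$$
The predictors enter $C$ independently, so
$$\mathrm E_C\big[\phi_\omega(S)\overline{\phi_\omega(\tilde S)}\big]=\gamma_\omega^{|S\setminus\tilde S|},\qquad\gamma_\omega=1-\alpha(1-\alpha)(2-2\cos\omega).$$
In particular, taking $\alpha=1/2$ shows that $j\mapsto\gamma^j$ is positive for every $\gamma\in[0,1]$. By Parseval's identity and (11), the average over assignments is
$$\mathrm E\|H-M\|^2=\frac J{2\pi}\int_{-\pi}^{\pi}\frac{\operatorname{disc}(j\mapsto\gamma_\omega^j)}{2-2\cos\omega}\,d\omega. \tag{13}$$

Choose $J=\lfloor k/(32\nu)\rfloor$, so that $J\ge2$ and $J\ge k/(48\nu)$. For $\cos\omega\le0$, the function $g(j)=\gamma_\omega^{j/2}$ has $g(2)=g(1)^2$ and $1-g(1)\ge(1-\gamma_\omega)/2\ge\alpha/2$. Thus $\lambda\ge k\alpha/4\ge8\nu$, and Lemma 2(ii) applies.

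The integrand in (13) is therefore at least $1/(20N)$ on half of the circle, and nonnegative elsewhere. So (13) is at least $J/(40N)\ge k/(1920\nu N)$. Since $\rho=V\le k$, the bound follows from (10).

**Upper bound** Suppose first that $\nu\le4$. For $N\le m$, use Theorem 1 and $kq\le V$. For $N>m$, use $\lfloor N/m\rfloor$ rounds, which contain at least $N/2$ blocks. In both cases the relative excess is at most $(p/(kN)-1)_++8/N$, which suffices.

For $\nu\ge5$ we use fitted control variates, in the spirit of Portier and Segers (2019). Put $\ell=\lfloor(\nu-1)/4\rfloor\ge\nu/8$. By (5), $N>\binom p{\nu-1}\ge p^2\binom p\ell$. Put $n=\lfloor N/3\rfloor\ge N/4$.

Let $K(S,U)=\sum_\psi\psi(S)\psi(U)$, summed over an orthonormal basis of levels $1$ to $\ell$. By symmetry, $\mathrm E_UK(S,U)^2=K(S,S)=\binom p\ell-1$. Draw independent uniform subsets $S_i,\tilde S_i,U_i$ for $i\le n$, and set
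$$\hat P(U)=\frac1n\sum_i(P_{S_i}-P_{\tilde S_i})K(S_i,U),\qquad H=\frac1n\sum_j\big(P_{U_j}-\hat P(U_j)\big).$$
This is a scheme: it uses at most $N$ subsets, and its weights sum to one and do not involve the data. Given the $S_i$ and $\tilde S_i$, the function $\hat P$ lies in levels $1$ to $\ell$, so $H$ has conditional mean $M$.

Moreover, $\hat P$ is an unbiased estimator of the component of $U\mapsto P_U$ on these levels. Its integrated variance is at most $2k\binom p\ell/n\le8k/p^2\le V/\ell$. By (6), $\sum_{d>\ell}W_d\le pV/(\ell(p-\ell-1))\le2V/\ell$. Therefore
$$\mathrm E\|H-M\|^2\le\frac1n\Big(\frac{2V}\ell+\frac V\ell\Big)\le\frac{96V}{\nu N}.\qquad■$$

### A.7 Proof of Theorem 3

Use the clusters of Appendix A.6 with $J=\lceil k/\sqrt q\rceil$. Then $\alpha\le\sqrt q\le1/8$, and $\zeta:=k\alpha$ lies in $[\sqrt q/2,\sqrt q]$.

Let $r(j)=1-j/(k(1-q))$. This is positive, since it is the inner product of the normalized centered indicator vectors of the two subsets. The hypergeometric variance gives $\mathrm E\,r(|S\setminus\tilde S|)^2=1/(p-1)$. By Lemma 2(i) and (11),
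$$\operatorname{disc}(r^2)\ge\Big(\frac1N-\frac1{p-1}\Big)_+ .$$

With $y=-k(1-q)\log\gamma_\omega$, we have $\gamma_\omega^j=e^{-y}\sum_{n\ge0}y^nr(j)^n/n!$. Every power of $r$ is positive, so
$$\operatorname{disc}(j\mapsto\gamma_\omega^j)\ge\tfrac12e^{-y}y^2\operatorname{disc}(r^2).$$
Since $\gamma_\omega\ge1/2$, we have $(1-q)(1-\alpha)\zeta(2-2\cos\omega)\le y\le8\zeta$. The average of $2-2\cos\omega$ over the circle is two. Hence (13) is at least
$$e^{-8\zeta}(1-q)^2(1-\alpha)^2J\zeta^2\operatorname{disc}(r^2).$$

On the other hand, cluster $C$ contributes
$$\sum_{j\ge1}\Pr(|S\cap C|\ge j)^2\le\big(\mathrm E_S|S\cap C|\big)^2=q^2|C|^2$$
to $V$. As $|C|$ is binomial, the average of $\rho=V$ is at most $J(\zeta^2+q\zeta)\le J\zeta^2(1+2\sqrt q)$. Averaging (10) gives the lower bound. The last statement follows from Theorem 1, because $\eta\to1$. ■

### A.8 Proofs of Theorem 4 and Corollary 2

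The upper bound follows from Theorem 1 and (9), using $\lfloor N/m\rfloor$ rounds when $N>m$.

For the lower bound, note that $e_N(B)\ge e_N(0)$. Theorem 2 thus gives the first term. It also gives the second term when $s<2^{64\nu}$, with $c_\nu=[1920\nu(1+2^{64\nu})]^{-1}$. It remains to show that $e_N(B)\ge s/(80N)$ when $s\ge2^{64\nu}$.

**Construction** Let $h$ be the smallest integer with $\delta:=(1-q)^{2h}\le1/s$. Then $\delta\ge1/(4s)$. Since $4^{-q}\le1-q\le e^{-q}$, we also have
$$16\nu\le hq\le\log s .$$
By the assumption on $s$, this implies $h\le p/8$ and $(hq)^2\le p/64$.

Let $C$ be the set of predictors obtained in $2h$ uniform draws with replacement, and let $u$ be its normalized indicator vector. Take $A=uu'+\tau(I-uu')$ on the coordinates in $C$, and $A=I$ elsewhere. Set $\theta=\sqrt B\,u$.

Call a vector a contrast if its entries sum to zero. The matrix $A$ rescales the contrasts supported on $C$. If $S\cap C\neq\emptyset$, it maps the indicator of $S\cap C$ to a vector whose direction tends to $u$ as $\tau\to0$. In the limit, $P_S$ is therefore the sum of three mutually orthogonal projections:

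1. the projection on the coordinates in $S\setminus C$;
2. the projection on the contrasts supported on $S\cap C$;
3. $(1-f(S))uu'$, where $f(S)=1\{S\cap C=\emptyset\}$.

By symmetry, $M$ acts on the contrasts in $C$, if there are any, as the scalar $\mathrm E(|S\cap C|-1)_+/(|C|-1)\le q$. Outside $C$ it acts as $q$. Hence $V\le1+kq$.

**The excess MSFE** Define $g(j)=(1-j/(p-k))^h$. This is positive, because $1-|S\setminus\tilde S|/(p-k)$ is the inner product of the normalized indicators of the two complements. We have
$$\mathrm E_C[f(S)f(\tilde S)]=\big(1-|S\cup\tilde S|/p\big)^{2h}=\delta\,g(|S\setminus\tilde S|)^2 .$$
Furthermore, $g(2)\le g(1)^2$. Since $h\le p-k$, we have $1-g(1)\ge h/(2(p-k))$, so $\lambda\ge hq/2\ge8\nu$. By (11) and Lemma 2(ii),
$$\mathrm E_C\|(H-M)\theta\|^2=B\delta\operatorname{disc}(g^2)\ge\frac B{20sN}=\frac{s(1+kq)}{20N}. \tag{14}$$

**The MSFE of complete subset regression** The squared bias is $B(\mathrm E_Sf(S))^2$. Its average over $C$ is $B\delta\,\mathrm E\,g(k-Y)^2$, where $Y=|S\cap\tilde S|$ is hypergeometric with mean $kq$. Put $z=2h/(p(1-q)^2)$, so that $z\le8h/p\le1$. Then
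$$g(k-Y)^2=\delta\left(1+\frac{Y-kq}{p(1-q)^2}\right)^{2h}\le\delta\,e^{z(Y-kq)} .$$
The expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Therefore
$$\log\mathrm E\,e^{z(Y-kq)}\le kq(e^z-1-z)\le kqz^2\le64(hq)^2/p\le1 .$$
The average squared bias is thus at most $3B\delta^2\le3(1+kq)$, and the average of $\rho$ is at most $4(1+kq)$. Together with (10) and (14), this gives $e_N(B)\ge s/(80N)$ and proves Theorem 4.

**Corollary 2** The upper bound just proved does not use the conditions on $\nu$ and $s$. It shows that any $N\ge\max\{p/k,\,8(1+s)/\epsilon\}$ suffices. For large $p$, the smallest sufficient $N$ is therefore at most $p^{2a}$, so its $\nu$ is at most $2a+1$.

Then $64\nu\le k$ and $s\le p^{a/2}\le\exp(\min\{k,\sqrt p\}/8)$ for large $p$, so Theorem 4 applies. Since $\epsilon\le1$ and $c_\nu$ decreases in $\nu$, it gives $N\ge p/(2k)$ and $N\ge c_{2a+1}(1+s)/\epsilon$. ■
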